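# Sharp Variance Floors for SGDM with Data-Dependent Learning Rates: A Phase Transition at Growth Factor $1/\beta^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic gradient descent with momentum (SGDM) on smooth nonconvex losses when the learning rate is an arbitrary function of the sampled data that grows by at most a factor $c$ per step. Let $\beta$ be the momentum coefficient, $\sigma^2$ the gradient variance, and $b$ the batch size. For $c\le1/\beta^2$, a new Lyapunov function shows that vanishing, non-summable learning rates leave a floor of at most $(c-1)\sigma^2/b$ on the squared gradient norm. If the learning rate uses only past mini-batches, the bound is $\beta^2(c-1)\sigma^2/b$. Both bounds are exact for $b=1$ and tight within a factor $(c-1)/\log c$ for every $b$. For $c>1/\beta^2$, the worst-case floor jumps to infinity, and SGDM can diverge almost surely on a one-dimensional quadratic under the Robbins–Monro conditions. We also characterize the batch-size schedules that remove the floor. The necessary and sufficient condition is $b_t\to\infty$ for $1<c\le1/\beta^2$, and $\sum_tb_t^{-1/\kappa}<\infty$ for $c>1/\beta^2$, where $\kappa=\log(c\beta^2)/\log c$.

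## 1 Introduction

Stochastic gradient descent with momentum (SGDM), which goes back to Polyak (1964), is a standard method for training neural networks. Two common forms are the stochastic heavy ball (SHB) and its normalized variant (NSHB):

$$
\begin{cases}\text{SHB:}& m_t=\beta m_{t-1}+\nabla f_{B_t}(\theta_t),\\ \text{NSHB:}& m_t=\beta m_{t-1}+(1-\beta)\nabla f_{B_t}(\theta_t),\end{cases}\qquad \theta_{t+1}=\theta_t-\lambda_tm_t .
$$

Kondo and Iiduka (2026) analyzed these methods for deterministic schedules with $\lambda_{t+1}\le c\lambda_t$ and $c<1/\beta^2$. At a constant batch size $b$, their bound has a variance floor $\sigma^2/b$. They present the restriction on $c$ as technical and the floor as a limitation of the proof. Indeed, other analyses of deterministic schedules have variance terms that vanish with the learning rate (Liu et al., 2020; Wang and Johansson, 2021).

Many learning rates, however, are computed from the mini-batches themselves, and they often obey the same growth condition. Implementations of stochastic line search (Vaswani et al., 2019) and of the stochastic Polyak step size (Loizou et al., 2021) impose it explicitly. Adam (Kingma and Ba, 2015) without bias correction satisfies it in each coordinate. Correlation between the learning rate and the noise is known to bias such methods even under decay (Reddi et al., 2018; Orvieto et al., 2022; Vaswani et al., 2022), and non-increasing rules are a known remedy (Ward et al., 2019; Orvieto et al., 2022). These studies, like the recent heavy-ball analysis of Zhang et al. (2026), concern particular rules.

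The closest result for general rules is due to Barakat and Bianchi (2020, Theorem 3). They allow any data-dependent learning rate that is bounded above and below and has $c<1/\beta$. Their variance term is at least $4\sigma^2/((1-\beta)^2b)$, however close $c$ is to $1$.

Our starting point is that the argument of Kondo and Iiduka also survives, with small changes, for data-dependent learning rates (Proposition 1). This raises a question that, to our knowledge, has not been asked: *once the learning rate sees the data, are the variance floor and the threshold $1/\beta^2$ properties of SGDM itself?* We show that both are.

**The contributions of this paper are the following.**

- We construct a Lyapunov function that yields the floor $(c-1)\sigma^2/b$ for every $c\le1/\beta^2$, including the endpoint. It needs neither bounded gradients nor a lower bound on the learning rate (Theorem 1).
- We prove lower bounds that match exactly for $b=1$. They show that momentum creates a floor even when the learning rate ignores the current mini-batch (Theorem 3).
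- We show that the worst-case floor is infinite for every $c>1/\beta^2$, however small the learning rates are (Theorem 3).
- For every $c$ and $\beta$, we give a necessary and sufficient condition for a non-decreasing batch-size schedule to remove the floor (Theorems 2 and 4).

## 2 Preliminaries

We write $x^+:=\max\{x,0\}$ and $x^-:=(-x)^+$. Throughout, $\beta\in[0,1)$ and $w:=1-\beta$, and we read $1/\beta^2$ as $\infty$ when $\beta=0$.

### 2.1 Stochastic Optimization and Empirical Risk Minimization

**Assumption 1.**

(A1) The function $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $f^\star:=\inf f>-\infty$.

(A2) The samples $\xi_{t,i}$ are independent, and those of iteration $t$ have a common law $P_t$. There is $\sigma>0$ such that, for all $t$ and $\theta$,

$$
\mathbb E_{\xi\sim P_t}[\nabla f_\xi(\theta)]=\nabla f(\theta),\qquad \mathbb E_{\xi\sim P_t}\|\nabla f_\xi(\theta)-\nabla f(\theta)\|^2\le\sigma^2 .
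$$

(A3) The batch sizes $b_t$ are deterministic and non-decreasing, and $\nabla f_{B_t}:=b_t^{-1}\sum_{i=1}^{b_t}\nabla f_{\xi_{t,i}}$.

Empirical risk minimization (ERM) is the case in which every $P_t$ is uniform on the same $n$ training samples. We put

$$
g_t:=\nabla f(\theta_t),\qquad e_t:=\nabla f_{B_t}(\theta_t)-g_t,\qquad s_t:=\sigma^2/b_t,\qquad b_\infty:=\lim_tb_t\in[1,\infty].
$$

All our lower bounds use *mean estimation*, in which $d=1$, $f_\xi(\theta)=\theta^2/2-\xi\theta$, $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\sigma^2$. Here $f(\theta)=\theta^2/2$.

### 2.2 SHB and NSHB with Data-Dependent Learning Rates

We start from a deterministic $\theta_0$ and $m_{-1}=0$. SHB with learning rate $w\lambda_t$ has the same iterates as NSHB with learning rate $\lambda_t$, so we treat NSHB only.

Let $\mathcal F_t$ be generated by the mini-batches $0,\dots,t$, with $\mathcal F_{-1}$ trivial. A learning rate is *adapted* if $\lambda_t$ is $\mathcal F_t$-measurable, and *predictable* if $\lambda_t$ is $\mathcal F_{t-1}$-measurable. To state results for both classes at once, we set

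$$
\rho:=1\quad\text{for the adapted class},\qquad \rho:=\beta\quad\text{for the predictable class}.
$$

All learning rates satisfy, for constants $c\ge1$ and $\lambda_{\max}>0$,

$$
0\le\lambda_t\le\lambda_{\max},\qquad \lambda_{t+1}\le c\lambda_t. \tag{1}
$$

Asymptotic statements refer to the events

$$
\mathcal R(\bar\lambda):=\Big\{\sum_t\lambda_t=\infty,\ \lambda_t\le\bar\lambda\text{ for all large }t\Big\},\qquad \mathcal R:=\Big\{\sum_t\lambda_t=\infty,\ \lambda_t\to0\Big\}.
$$

## 3 Convergence Analysis of Mini-batch SGDM

### 3.1 A Lyapunov Function Matched to the Growth Factor

For $c>1$, define

$$
\mathcal L_t:=f(\theta_t)-f^\star+\frac{\lambda_t}{2D}\big\|(c-1)p_t-cw\,g_t\big\|^2,\qquad D:=c(c-1)w^2. \tag{2}
$$

Here $p_t:=m_t$ in the adapted case and $p_t:=m_t-we_t$ in the predictable case. Thus $p_t$ is the conditional mean of the buffer given the information available to $\lambda_t$.

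Table 1 compares (2) with earlier choices. Those penalize the size of the buffer, whereas (2) penalizes its distance from a specific multiple of the gradient.

**Table 1.** Analyses of SGDM under the growth condition, written for scalar learning rates.

| Work | Term added to $f(\theta_t)$ | Learning rate | Range | Floor in the bound |
|---|---|---|---|---|
| **This paper** | see (2) | adapted | $c\le1/\beta^2$ | $(c-1)\sigma^2/b$ as $\lambda_t\to0$ |
| **This paper** | see (2) | predictable | $c\le1/\beta^2$ | $\beta^2(c-1)\sigma^2/b$ as $\lambda_t\to0$ |
| Kondo and Iiduka (2026) | $\frac{\lambda_{t-1}-Lw\lambda_{t-1}^2}{2w}\lVert m_{t-1}\rVert^2$ | deterministic | $c<1/\beta^2$ | $\sigma^2/b$ |
| Barakat and Bianchi (2020) | $\frac{\lambda_{t-1}}{2w}\lVert m_{t-1}\rVert^2$ | adapted | $c<1/\beta$ | at least $4\sigma^2/(w^2b)$ |

### 3.2 General Convergence Bounds

Whenever $\mathbb E\sum_{t<T}\lambda_t>0$, let

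$$
B_T:=\frac1{\mathbb E\sum_{t<T}\lambda_t},\qquad V_T:=B_T\,\mathbb E\sum_{t<T}\frac{\lambda_t}{b_t},\qquad G_T:=B_T\,\mathbb E\sum_{t<T}\lambda_t\|g_t\|^2 .
$$

Also let $\Delta:=f(\theta_0)-f^\star+\lambda_{\max}\sigma^2/b_0$. For deterministic schedules, $B_T$ and $V_T$ are the quantities used by Kondo and Iiduka, and $G_T\ge\min_{t<T}\mathbb E\|g_t\|^2$.

Assumption 1 and condition (1) are in force throughout this section. We first record what their cancellation argument gives in our setting. The proof is in Appendix A.2.

**Proposition 1.** *If the learning rate is adapted, $c<1/\beta^2$ and $\lambda_{\max}\le(1-c\beta^2)/(Lw)$, then $G_T\le 2\Delta B_T/w+c\,\sigma^2V_T$.*

For small learning rates, the next theorem replaces $c$ by the optimal coefficient.

**Theorem 1 (Growth up to the threshold).** *Let $1<c\le1/\beta^2$. There is a constant $C$, depending only on $\beta$ and $c$, such that the following hold.*

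*(i) If $L\lambda_{\max}\le1/C$, then*

$$
G_T\le C\Delta B_T+\big(\rho^2(c-1)+CL\lambda_{\max}\big)\sigma^2V_T .
$$

*(ii) If $0<L\bar\lambda\le1/C$, then, almost surely on $\mathcal R(\bar\lambda)$,*

$$
\liminf_{t\to\infty}\|\nabla f(\theta_t)\|^2\le\big(\rho^2(c-1)+CL\bar\lambda\big)\frac{\sigma^2}{b_\infty}.
$$

Beyond the threshold, the variance term takes a different form. For $c>1/\beta^2$, define

$$
\kappa:=\frac{\log(c\beta^2)}{\log c}\in(0,1),\qquad\text{so that}\qquad c^{1-\kappa}\beta^2=1. \tag{3}
$$

**Theorem 2 (Growth beyond the threshold).** *Let $c>1/\beta^2$, and let the learning rate be adapted. There is a constant $C$, depending only on $\beta$ and $c$, such that the following hold.*

*(i) If $L\lambda_{\max}\le1/C$, then*

$$
G_T\le C\Delta B_T+C\sigma^2\Big(\lambda_{\max}B_T\sum_{t<T}b_t^{-1/\kappa}\Big)^{\kappa}.
$$

*(ii) If $0<L\bar\lambda\le1/C$ and $\sum_tb_t^{-1/\kappa}<\infty$, then $\liminf_t\|\nabla f(\theta_t)\|=0$ almost surely on $\mathcal R(\bar\lambda)$.*

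**Proof Sketch of Theorems 1 and 2.** (Appendices A.3–A.5 contain the full proofs.) In $\mathcal L_{t+1}$, the random factor $\lambda_{t+1}$ multiplies a square. We may therefore replace it by $c\lambda_t$ before taking expectations. The noise then contributes at most $\lambda_t\rho^2(c-1)s_t/2$. Up to terms of order $\lambda_t^2$, the rest is governed by the identity

$$
c\|(c-1)\beta p-wg\|^2-\|(c-1)p-cwg\|^2=2D\langle g,p\rangle-D\|g\|^2-(c-1)^2(1-c\beta^2)\|p\|^2, \tag{4}
$$

which follows by expanding the squares. Its inner product cancels the one in the descent lemma, and its last term has the required sign exactly when $c\beta^2\le1$.

At and beyond the threshold, that term gives no control of the buffer. We recover control by adding $\|p_t-g_t\|^2$ with a weight that is a strictly concave function of $\lambda_t$. Beyond the threshold, this weight behaves like $\lambda_t^{1-\kappa}$.

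**Remark 1.** Comparing an adaptive step with a predictable proxy is familiar from AdaGrad and Adam (Ward et al., 2019; Défossez et al., 2022). Penalizing the tracking error $\|m_t-g_t\|^2$ is also standard (Cutkosky and Orabona, 2019; Ghadimi et al., 2020). The identity (4) and the concave weights are what make the present bounds sharp.

### 3.3 Constant Batch Size and Data-Dependent Learning Rate

Fix $\sigma,\beta,c$, a batch size $b_t\equiv b$, and one of the two classes of learning rates. The *worst-case floor* $\Phi$ is the smallest number in $[0,\infty]$ such that

$$
\liminf_{t\to\infty}\|\nabla f(\theta_t)\|^2\le\Phi\qquad\text{almost surely on }\mathcal R
$$

for every problem and every learning rate in the class. The following result is proved in Appendix A.7.

**Theorem 3 (The worst-case floor).** *If $1\le c\le1/\beta^2$, then*

$$
\rho^2\big(c^{1/b}-1\big)\sigma^2\ \le\ \Phi\ \le\ \rho^2\,\frac{(c-1)\sigma^2}{b}. \tag{5}
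$$

*In particular, $\Phi=\rho^2(c-1)\sigma^2$ for $b=1$. If $c>1/\beta^2$, then $\Phi=\infty$ for both classes and every $b$.*

*The lower bounds hold already for ERM instances of mean estimation, for any prescribed $\lambda_{\max}>0$, and with $\sum_t\lambda_t=\infty$ and $\sum_t\lambda_t^2<\infty$ almost surely.*

**Tightness for Larger Batches.** For $b\ge2$ we do not determine the exact constant. Since $c^{1/b}-1\ge(\log c)/b$, the two sides of (5) differ by a factor of at most $(c-1)/\log c$. For $\beta=0.9$, this factor is below $1.12$ on the whole range $1<c\le1/\beta^2$.

Vaswani et al. (2019) and Loizou et al. (2021) limit growth to a factor $\tau$ per epoch, that is, $c=\tau^{b/n}$. Bernoulli's inequality gives $\tau^{b/n}-1\le(\tau-1)b/n$ for $b\le n$, so (5) has the following consequence.

**Corollary 1 (Bounded growth per epoch).** *In ERM with $b\le n$, suppose that $1\le c=\tau^{b/n}\le1/\beta^2$. Then every adapted learning rate satisfies $\liminf_t\|\nabla f(\theta_t)\|^2\le(\tau-1)\sigma^2/n$ almost surely on $\mathcal R$.*

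For $\tau=2$, this is the variance bound for a gradient averaged over $n$ samples. It does not depend on the batch size.

### 3.4 Increasing Batch Size and Data-Dependent Learning Rate

We say that a schedule $\{b_t\}$ *removes the floor* if $\liminf_t\|\nabla f(\theta_t)\|=0$ almost surely on $\mathcal R$, for every problem and every adapted learning rate satisfying (1). The following result is proved in Appendix A.8.

**Theorem 4 (The required batch-size growth).**

*(i) If $c=1$, every schedule removes the floor.*

*(ii) If $1<c\le1/\beta^2$, a schedule removes the floor if and only if $b_t\to\infty$.*

*(iii) If $c>1/\beta^2$, a schedule removes the floor if and only if $\sum_tb_t^{-1/\kappa}<\infty$.*

*If the series in (iii) diverges, then for every $\lambda_{\max}>0$ there are a mean estimation problem and a predictable learning rate such that, almost surely,*

$$
\sum_t\lambda_t=\infty,\qquad\sum_t\lambda_t^2<\infty,\qquad\theta_t\to+\infty .
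$$

*In general, the laws $P_t$ of this problem depend on $t$. If $b_t=O(t^a)$ with $0\le a<\kappa$, a single law suffices.*

Thus $\kappa$ is the critical exponent for polynomial batch-size growth under i.i.d. sampling. For example, $\beta=0.9$ and $c=2$ give $\kappa\approx0.70$. The exponential batch-size schedules of Kondo and Iiduka have $\sum_t1/b_t<\infty$, so they remove the floor for every $c$.

## 4 Discussion

This section explains informally where the two constants come from, and then extends the upper bound to matrix learning rates.

### 4.1 Two Sources of Bias

The first source is *selection*. A learning rate that gains a factor $c$ after each favorable sample can afford to collapse after every other sample, provided that favorable samples have probability above $1/c$. On an event of probability $1/c$, a centered variable of variance $\sigma^2$ can equal $\sigma\sqrt{c-1}$. This is the extremal case of Cantelli's inequality.

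Momentum does not average this bias away, because the learning rate is large only after a long favorable run. A predictable rule acts one step late, when the buffer still holds a fraction $\beta$ of the bias. This accounts for the factor $\rho^2$.

The second source is *delayed amplification*. A sample of probability $c^{-k}$ can have size of order $\sigma c^{k/2}$. The learning rate needs $k$ steps to grow enough to make up for its rarity. By then, the trace of the sample in the buffer is of order $\sigma(c\beta^2)^{k/2}$, which is unbounded in $k$ exactly when $c>1/\beta^2$. Rare large gradients also drive the counterexample of Reddi et al. (2018), in which the learning rate suppresses them instead.

**Scope of the Results.** The rules in our lower bounds are built to be harmful, and a particular practical rule may have a much smaller floor. Also, the constant $C$ in Theorem 1 deteriorates as $c\downarrow1$. We do not claim that the admissible range of $\lambda_{\max}$ is optimal.

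### 4.2 Extension to Matrix Learning Rates

Consider $\theta_{t+1}=\theta_t-\Lambda_tm_t$, where $\Lambda_t$ is symmetric and $\mathcal F_t$-measurable, $0\preceq\Lambda_t\preceq\lambda_{\max}I$, and $\Lambda_{t+1}\preceq c\Lambda_t$. Put

$$
\|x\|_t^2:=\langle x,\Lambda_tx\rangle,\qquad \Sigma_{t+1}:=\mathbb E[e_{t+1}e_{t+1}^\top\mid\mathcal F_t].
$$

Define $\mathcal L_t$ by (2), with $p_t=m_t$ and with $\|\cdot\|_t^2$ in place of $\lambda_t\|\cdot\|^2$.

**Proposition 2.** *Under Assumption 1, let $1<c<1/\beta^2$, and suppose that $\ell:=L\lambda_{\max}$ satisfies*

$$
\ell\Big(\frac{1+\beta}{w}+\frac2{c-1}\Big)\le\frac{(c-1)(1-c\beta^2)}{cw^2}. \tag{6}
$$

*Then $\ell\le(c-1)/2$, and*

$$
\Big(1-\frac{\ell}{c-1}\Big)\,\mathbb E\sum_{t<T}\|g_t\|_t^2\le2\,\mathbb E\mathcal L_0+(c-1)\,\mathbb E\sum_{t<T}\operatorname{tr}(\Lambda_t\Sigma_{t+1}).
$$

The proof is in Appendix A.9. Adam without bias correction, with a positive regularizer in the denominator and a non-increasing base rate, has $c=\beta_2^{-1/2}$. For sufficiently small base rates, Proposition 2 therefore applies whenever $\beta^4<\beta_2<1$. The condition of Barakat and Bianchi (2020) corresponds to $\beta^2<\beta_2$.

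## 5 Conclusion

When the learning rate depends on the data, both the variance floor and the threshold $1/\beta^2$ are intrinsic to SGDM. The growth factor separates three regimes.

- For $c=1$, there is no floor.
- For $1<c\le1/\beta^2$, the floor is positive and at most $(c-1)\sigma^2/b$. Any batch size tending to infinity removes it.
- For $c>1/\beta^2$, the worst-case floor is infinite. It is removed exactly when $\sum_tb_t^{-1/\kappa}<\infty$.

The exact constant in (5) for $b\ge2$ remains open.

## Appendix A: Proofs

### A.1 Standard Facts

Assumption 1 gives $\mathbb E[e_t\mid\mathcal F_{t-1}]=0$, $\mathbb E[\|e_t\|^2\mid\mathcal F_{t-1}]\le s_t$ and $s_{t+1}\le s_t$. Smoothness gives the descent lemma and $\|\nabla f\|^2\le2L(f-f^\star)$. Since the learning rates are bounded, $\theta_t$, $g_t$ and $m_t$ are square integrable by induction, so all expectations below are finite.

We use two classical theorems.

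**Robbins–Siegmund (1971).** Let $W_t,X_t,Y_t\ge0$ be adapted to a filtration $(\mathcal G_t)$, with $\mathbb E[W_{t+1}\mid\mathcal G_t]\le W_t-X_t+Y_t$. Then $\sum X_t<\infty$ almost surely on $\{\sum Y_t<\infty\}$.

**Abel–Dini** (Knopp, 1951). If $v_t\ge0$ and $S_t:=1+\sum_{k\le t}v_k\to\infty$, then $\sum v_t/S_t=\infty$, and $\sum v_t/S_t^{1+\varepsilon}<\infty$ for every $\varepsilon>0$.

### A.2 Proof of Proposition 1

Let $Q_t:=f(\theta_t)-f^\star+\frac{\lambda_t}{2w}\|m_t-wg_t\|^2$. We have $m_{t+1}-wg_{t+1}=\beta m_t+we_{t+1}$. The descent lemma and (1) give

$$
\begin{aligned}
\mathbb E[Q_{t+1}\mid\mathcal F_t]-Q_t&\le-\lambda_t\langle g_t,m_t\rangle+\frac{L\lambda_t^2}2\|m_t\|^2+\frac{\lambda_t}{2w}\Big(c\beta^2\|m_t\|^2+cw^2s_t-\|m_t-wg_t\|^2\Big)\\
&=-\frac{w\lambda_t}2\big(\|g_t\|^2-cs_t\big)-\frac{\lambda_t}{2w}\big(1-c\beta^2-wL\lambda_t\big)\|m_t\|^2 .
\end{aligned}
$$

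The last term is non-positive. Take expectations, sum over $t<T$, and use $Q_T\ge0$ and $\mathbb EQ_0\le\Delta$. ∎

### A.3 One-Step Estimates

In the adapted case, set $\mathcal G_t:=\mathcal F_t$ and $\zeta_t:=e_{t+1}$. In the predictable case, set $\mathcal G_t:=\mathcal F_{t-1}$ and $\zeta_t:=e_t$. Write $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal G_t]$. In both cases, $\theta_t$, $p_t$ and $\lambda_t$ are $\mathcal G_t$-measurable, and

$$
p_{t+1}=\beta p_t+wg_{t+1}+\rho w\zeta_t,\qquad\mathbb E_t\zeta_t=0,\qquad\mathbb E_t\|\zeta_t\|^2\le s_t .
$$

Define

$$
z_t:=p_t-g_t,\qquad\delta_t:=g_{t+1}-g_t,\qquad H_t:=\|g_t\|^2+\|z_t\|^2+s_t .
$$

Then $\mathbb E_tm_t=p_t$ and $\mathbb E_t\|m_t\|^2\le\|p_t\|^2+s_t\le2H_t$. Consequently,

$$
z_{t+1}=\beta z_t-\beta\delta_t+\rho w\zeta_t,\qquad\mathbb E_t\|\delta_t\|^2\le2L^2\lambda_t^2H_t, \tag{7}
$$

and the descent lemma gives

$$
\mathbb E_tf(\theta_{t+1})\le f(\theta_t)-\lambda_t\langle g_t,p_t\rangle+L\lambda_t^2H_t. \tag{8}
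$$

Since $z_0$ equals $-\beta g_0+we_0$ or $-\beta g_0$, we also have

$$
\lambda_{\max}\,\mathbb E\big[\|g_0\|^2+\|z_0\|^2\big]\le4\Delta\qquad\text{if }L\lambda_{\max}\le1. \tag{9}
$$

**Lemma 1.** *For $u,v\in\mathbb R$, on the event $\{L\lambda_t\le1\}$,*

$$
\mathbb E_t\|uz_{t+1}+vg_{t+1}\|^2\le\|u\beta z_t+vg_t\|^2+u^2\rho^2w^2s_t+8(u^2+v^2)L\lambda_tH_t .
$$

*Proof.* By (7), $uz_{t+1}+vg_{t+1}=X+Y$, where $X:=u\beta z_t+vg_t+u\rho w\zeta_t$ and $Y:=(v-u\beta)\delta_t$. We have

$$
\mathbb E_t\|X\|^2\le\|u\beta z_t+vg_t\|^2+u^2\rho^2w^2s_t\le(u^2+v^2)H_t,\qquad\mathbb E_t\|Y\|^2\le4(u^2+v^2)L^2\lambda_t^2H_t .
$$

The Cauchy–Schwarz inequality gives $2\mathbb E_t\langle X,Y\rangle\le4(u^2+v^2)L\lambda_tH_t$. Adding the three terms proves the claim. ∎

Now fix $\bar\lambda>0$, and put $\ell:=L\bar\lambda$ and $x_t:=\lambda_t/\bar\lambda$.

**Lemma 2 (Concave weights).** *Let $c>1$ and $r,\nu\in(0,1]$ satisfy $c^r\beta^2\le1$. Define*

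$$
\psi(x):=x^r\Big(1-\frac r{r+\nu}\Big(\frac xc\Big)^\nu\Big)\quad(0\le x\le c),\qquad\gamma:=\frac{r\,(1-c^{-\nu})}{r+\nu},
$$

*and set $\psi(x):=\psi(c)$ for $x>c$. Let $U_t:=\bar\lambda\psi(x_t)\|z_t\|^2\ge0$. If $16c\ell\le\gamma$, then, on $\{\lambda_t\le\bar\lambda\}$,*

$$
\mathbb E_tU_{t+1}-U_t\le-\frac\gamma2\bar\lambda x_t^{r+\nu}\|z_t\|^2+2c\bar\lambda x_t^rs_t+8c\ell\lambda_t\|g_t\|^2 .
$$

*Proof.* On $(0,c)$ we have $\psi'(x)=rx^{r-1}(1-(x/c)^\nu)\ge0$. Hence $\psi(x_{t+1})\le\psi(cx_t)$. For $x\in[0,1]$,

$$
\psi(cx)\le cx^r,\qquad\beta^2\psi(cx)\le x^r\Big(1-\frac r{r+\nu}x^\nu\Big)=\psi(x)-\gamma x^{r+\nu}.
$$

Since $\gamma<1$, we have $\ell\le1/16$. Lemma 1 with $(u,v)=(1,0)$ therefore yields

$$
\mathbb E_tU_{t+1}-U_t\le\bar\lambda\big(-\gamma x_t^{r+\nu}\|z_t\|^2+cx_t^rs_t+8c\ell x_t^{r+1}H_t\big).
$$

Because $x_t\le1$, the last term in the parentheses is at most $\frac\gamma2x_t^{r+\nu}\|z_t\|^2+cx_t^rs_t+8c\ell x_t\|g_t\|^2$. ∎

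**Lemma 3.** *Let $W_t\ge0$ be integrable and $\mathcal G_t$-measurable. Let $\phi_t\to\phi$ and $y_t\ge0$ be deterministic, with $\sum y_t<\infty$. Suppose that*

$$
\mathbb E_tW_{t+1}\le W_t-\lambda_t\big(\|g_t\|^2-\phi_t\big)+y_t\qquad\text{on }\{\lambda_t\le\bar\lambda\}.
$$

*Then $\liminf_t\|g_t\|^2\le\phi$ almost surely on $\mathcal R(\bar\lambda)$.*

*Proof.* Put $\Gamma_t:=\mathbb E_tW_{t+1}-W_t-y_t$. The Robbins–Siegmund theorem applies with $X_t=\Gamma_t^-$ and $Y_t=\Gamma_t^++y_t$. On each path in $\mathcal R(\bar\lambda)\cap\{\liminf\|g_t\|^2>\phi\}$, there is $\varepsilon>0$ such that $\Gamma_t\le-\varepsilon\lambda_t$ for all large $t$. On such paths $\sum Y_t<\infty$ and $\sum X_t=\infty$, so they form a null set. ∎

### A.4 Proof of Theorem 1

Take $u:=c-1$ and $v:=c\beta-1$. Then

$$
uz_t+vg_t=(c-1)p_t-cwg_t,\qquad u\beta z_t+vg_t=(c-1)\beta p_t-wg_t .
$$

Let $\gamma$ and $U_t$ be as in Lemma 2 with $r=\nu=1$. Define

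$$
C_1:=1+\frac{4c(u^2+v^2)}D,\qquad C_2:=2C_1\Big(1+\frac{4c}\gamma\Big).
$$

Assume that $C_2\ell\le1/2$, which implies $16c\ell\le\gamma$. We work on $\{\lambda_t\le\bar\lambda\}$.

Combine (8), the inequality $\lambda_{t+1}\le c\lambda_t$, Lemma 1 and the identity (4). Since $cu^2w^2/D=c-1$, we obtain

$$
\mathbb E_t\mathcal L_{t+1}-\mathcal L_t\le-\frac{\lambda_t}2\big(\|g_t\|^2-\rho^2(c-1)s_t\big)-\frac{\lambda_tu^2(1-c\beta^2)}{2D}\|p_t\|^2+C_1L\lambda_t^2H_t .
$$

The middle term is non-positive, and we discard it. For the last term we use

$$
L\lambda_t^2H_t\le\ell\bar\lambda x_t^2\|z_t\|^2+\ell\lambda_t\big(\|g_t\|^2+s_t\big).
$$

Now add $2C_1\ell/\gamma$ times the inequality of Lemma 2. The terms in $\|z_t\|^2$ cancel. Using $8c\ell\le2c$, we find that the conditional increment of $\mathcal L_t+(2C_1\ell/\gamma)U_t$ is at most

$$
-\frac{\lambda_t}2\Big((1-C_2\ell)\|g_t\|^2-\big(\rho^2(c-1)+C_2\ell\big)s_t\Big).
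$$

Moreover,

$$
\frac{\rho^2(c-1)+C_2\ell}{1-C_2\ell}=\rho^2(c-1)+\frac{C_2\ell\,(1+\rho^2(c-1))}{1-C_2\ell}\le\rho^2(c-1)+2cC_2\ell .
$$

Hence $W_t:=\frac2{1-C_2\ell}\big(\mathcal L_t+\frac{2C_1\ell}\gamma U_t\big)\ge0$ satisfies

$$
\mathbb E_tW_{t+1}\le W_t-\lambda_t\Big(\|g_t\|^2-\big(\rho^2(c-1)+2cC_2\ell\big)s_t\Big). \tag{10}
$$

For (i), take $\bar\lambda=\lambda_{\max}$, take expectations in (10), and sum over $t<T$. By (9), $\mathbb EW_0$ is at most $\Delta$ times a constant depending only on $\beta$ and $c$. Part (ii) follows from (10) and Lemma 3 with $y_t=0$. ∎

### A.5 Proof of Theorem 2

By (3), Lemma 2 applies with $r=1-\kappa$ and $\nu=\kappa$. Assume that $\ell(1+16c/\gamma)\le1/4$, and work on $\{\lambda_t\le\bar\lambda\}$. Since $-\langle g_t,p_t\rangle\le-\frac12\|g_t\|^2+\frac12\|z_t\|^2$, inequality (8) gives

$$
\mathbb E_tf(\theta_{t+1})-f(\theta_t)\le\lambda_t\Big(-\big(\tfrac12-\ell\big)\|g_t\|^2+\big(\tfrac12+\ell\big)\|z_t\|^2+\ell s_t\Big).
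$$

Lemma 2 gives

$$
\frac2\gamma\big(\mathbb E_tU_{t+1}-U_t\big)\le-\lambda_t\|z_t\|^2+\frac{4c}\gamma\bar\lambda^\kappa\lambda_t^{1-\kappa}s_t+\frac{16c\ell}\gamma\lambda_t\|g_t\|^2 .
$$

Put $W_t:=4\big(f(\theta_t)-f^\star+2U_t/\gamma\big)$ and $C_3:=4(1+4c/\gamma)$. Adding the two inequalities yields

$$
\mathbb E_tW_{t+1}\le W_t-\lambda_t\|g_t\|^2+C_3\bar\lambda^\kappa\lambda_t^{1-\kappa}s_t. \tag{11}
$$

For (i), take $\bar\lambda=\lambda_{\max}$ and sum the expectations of (11). Bound $\mathbb EW_0$ by (9), and use Hölder's inequality in the form

$$
\mathbb E\sum_{t<T}\frac{\lambda_t^{1-\kappa}}{b_t}\le B_T^{\kappa-1}\Big(\sum_{t<T}b_t^{-1/\kappa}\Big)^\kappa .
$$

For (ii), fix $\varepsilon>0$. The inequality $X^{1-\kappa}Y^\kappa\le X+Y$ bounds the last term of (11) by $\varepsilon\lambda_t+y_t$, where

$$
y_t:=\varepsilon^{-(1-\kappa)/\kappa}\,\bar\lambda\,(C_3s_t)^{1/\kappa}
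$$

is summable. Lemma 3 gives $\liminf_t\|g_t\|^2\le\varepsilon$. Let $\varepsilon\to0$ along a sequence. ∎

### A.6 Lemmas for the Lower Bounds

We now consider mean estimation. For a real sequence $(x_t)$, write $\bar x_t:=w\sum_{k=0}^t\beta^{t-k}x_k$. Let

$$
\hat\xi_t:=\frac1{b_t}\sum_{i=1}^{b_t}\xi_{t,i},\qquad N_t:=\beta N_{t-1}+w\hat\xi_t,\qquad N_{-1}:=0 .
$$

The process $N_t$ does not depend on the learning rate, and NSHB becomes

$$
\theta_{t+1}=\theta_t-\lambda_t\bar\theta_t+\lambda_tN_t. \tag{12}
$$

If all samples are at least $-\sigma$, then every term of $N_t+\sigma=\beta^{t+1}\sigma+w\sum_k\beta^{t-k}(\hat\xi_k+\sigma)$ is non-negative. In that case,

$$
N_t+\sigma\ge\frac{w\beta^{t-j}\xi_{j,i}}{b_j}\qquad(j\le t,\ i\le b_j). \tag{13}
$$

For $\epsilon\in(0,1)$, let $\mathsf Q_\epsilon$ be the law that takes the *high value* $\sigma\sqrt{(1-\epsilon)/\epsilon}$ with probability $\epsilon$, and the value $-\sigma\sqrt{\epsilon/(1-\epsilon)}$ otherwise. It has mean $0$ and variance $\sigma^2$, and it defines an ERM problem when $\epsilon$ is rational. If $\epsilon\le1/2$, both values are at least $-\sigma$, and the high value is at least $\sigma/\sqrt{2\epsilon}$.

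**Lemma 4 (Pathwise comparison).** *Suppose that $\lambda_t\to0$, $\sum\lambda_t=\infty$ and $N_t=N_t'+N_t''$. If $\sum\lambda_t(M-N_t')^+<\infty$ and $\sum\lambda_tN_t''$ converges, then $\liminf_t\theta_t\ge M$.*

*Proof.* Put $\omega_t:=\sum_{k\ge t}\lambda_kN_k''$, so that $\omega_t\to0$ and $\bar\omega_t\to0$. Define

$$
X_t:=\theta_t+\omega_t,\qquad Y_t:=2X_t-\bar X_t,\qquad Z_t:=N_t'+\bar\omega_t .
$$

By (12), $X_{t+1}=X_t-\lambda_t\bar X_t+\lambda_tZ_t$. Also $Y_{t+1}=(1+\beta)X_{t+1}-\beta\bar X_t$. With $\tilde\lambda_t:=(1+\beta)\lambda_t$, these relations read

$$
\begin{aligned}X_{t+1}&=(1-2\lambda_t)X_t+\lambda_tY_t+\lambda_tZ_t,\\ Y_{t+1}&=(w-2\tilde\lambda_t)X_t+(\beta+\tilde\lambda_t)Y_t+\tilde\lambda_tZ_t .\end{aligned}
$$

Once $\lambda_t\le w/4$, both right-hand sides are convex combinations.

Fix $M'<M$ and put $h_t:=\max\{0,M'-X_t,M'-Y_t\}$. For all large $t$ we have $(M'-Z_t)^+\le(M-N_t')^+$, and hence

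$$
h_{t+1}\le(1-\lambda_t)h_t+2\lambda_t(M-N_t')^+ .
$$

Since $\sum\lambda_t=\infty$, this gives $\limsup h_t\le2\sum_{t\ge t_0}\lambda_t(M-N_t')^+$ for every large $t_0$. Thus $h_t\to0$ and $\liminf\theta_t\ge M'$. ∎

**Lemma 5 (Normalization).** *Let $q_t\ge0$ satisfy $q_{t+1}\le cq_t$. Put*

$$
v_t:=\min\{q_t,1\},\qquad S_t:=1+\sum_{k\le t}v_k,\qquad\lambda_t:=\lambda_{\max}v_t/S_t .
$$

*Then (1) holds, $\lambda_t\le\lambda_{\max}q_t$, and $\sum\lambda_t^2\le\lambda_{\max}^2$. If $q_t\ge1$ infinitely often, then $\sum\lambda_t=\infty$. If $(q_t)$ is adapted or predictable, so is $(\lambda_t)$.*

*Proof.* We have $v_{t+1}\le cv_t$ and $S_{t+1}\ge S_t\ge1$. Also $v_t^2/S_t^2\le1/S_{t-1}-1/S_t$, with $S_{-1}=1$. Divergence of $\sum\lambda_t$ follows from the Abel–Dini theorem. ∎

### A.7 Proof of Theorem 3

**Upper bound.** For $c>1$, apply Theorem 1(ii) along a sequence $\bar\lambda\to0$, noting that $\mathcal R\subset\mathcal R(\bar\lambda)$. A learning rate with $c=1$ satisfies (1) for every $c>1$, so this case follows by letting $c\downarrow1$.

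**A sufficient condition for a lower bound.** Let $c>1$. From here on we only use $b_t\le b$. Suppose that a bounded sample law and a level $M>0$ have the following property.

> **(P)** There are $\pi\in(1/c,1)$ and an integer $k\ge1$ such that, for every $h\ge1$ and every block of $h+k$ consecutive iterations, some event determined by the samples of that block has probability at least $\pi^{h+k}$ and forces $N_t\ge M$ at $h$ consecutive indices of the block.

We claim that each class then contains a learning rate that satisfies the Robbins–Monro conditions and gives $\liminf_t\theta_t\ge\rho M$, almost surely.

Let $R_{-1}:=0$. Put $R_t:=R_{t-1}+1$ if $N_t\ge M$, and $R_t:=0$ otherwise. Choose $\alpha>1$ such that $\alpha':=\alpha\log_c(1/\pi)<1$. Define $\lambda_t$ by Lemma 5 from the adapted sequence

$$
q_t:=(t+1)^{-\alpha}c^{R_t}.
$$

Put $h_j:=\lceil\alpha(j+1)\log_c2\rceil$. The interval $[2^j,2^{j+1})$ contains $\lfloor2^j/(h_j+k)\rfloor$ disjoint blocks of length $h_j+k$. The event that (P) assigns to each such block has probability at least $\pi^{k+1}2^{-\alpha'(j+1)}$. It forces $R_t\ge h_j$, and hence $q_t\ge1$, at some index of the block.

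These events are independent, and their probabilities have infinite sum because $\alpha'<1$. By the second Borel–Cantelli lemma, $q_t\ge1$ infinitely often. Therefore $\sum\lambda_t=\infty$ almost surely.

If $N_t<M$, then $\lambda_t\le\lambda_{\max}(t+1)^{-\alpha}$. Since $N_t$ is bounded, $\sum\lambda_t(M-N_t)^+<\infty$. Lemma 4 with $N_t''=0$ proves the claim for the adapted class.

For the predictable class, use $\lambda_0':=\lambda_{\max}$ and $\lambda_t':=\lambda_{t-1}$, which again satisfy (1). Take $N_t':=\beta N_{t-1}$ and $N_t'':=w\hat\xi_t$. Then $\sum\lambda_t'(\beta M-N_t')^+<\infty$. The partial sums of $\sum\lambda_t'N_t''$ form a martingale that is bounded in $L^2$, so they converge almost surely. Lemma 4 gives $\liminf\theta_t\ge\beta M$.

**Property (P) for $M<\sigma\sqrt{c^{1/b}-1}$.** Choose a rational $\epsilon\in(c^{-1/b},1)$ so close to $c^{-1/b}$ that the high value $\mu$ of $\mathsf Q_\epsilon$ exceeds $M$. Put $\pi:=\epsilon^b>1/c$.

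Consider the event that all samples in the block are high. It has probability at least $\pi^{h+k}$. On this event, $\mu-N_t$ is multiplied by $\beta$ at each step of the block. Since $N_t$ is bounded, a fixed large $k$ ensures $N_t\ge M$ at the last $h$ indices. This proves the lower bound in (5).

**Property (P) for every $M$ when $c\beta^2>1$.** Choose a rational $\pi\in(1/c,\beta^2)$. Then choose $k$ so large that

$$
\pi^k\le\frac12,\qquad\frac{w\sigma}{\sqrt2\,b}\Big(\frac{\beta^2}\pi\Big)^{k/2}\ge M+\sigma .
$$

Use the law $\mathsf Q_\epsilon$ with $\epsilon=\pi^k$. Consider the event that the first sample is high at each of the positions $0,k,\dots,(\lceil h/k\rceil-1)k$ of the block. It has probability $\pi^{k\lceil h/k\rceil}\ge\pi^{h+k}$.

On this event, each of the first $h$ indices lies fewer than $k$ steps after a high sample. By (13), $N_t\ge M$ at these indices. Since $M$ is arbitrary and $\rho>0$, we get $\Phi=\infty$. ∎

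### A.8 Proof of Theorem 4

Part (i) follows from Theorem 1(ii) by letting $\bar\lambda\to0$ and then $c\downarrow1$. In (ii), sufficiency follows from Theorem 1(ii). Necessity follows from Appendix A.7, whose construction covers all bounded schedules. Sufficiency in (iii) is Theorem 2(ii). It remains to construct the divergent examples.

**The learning rate.** Put $r:=1-\kappa$, so that $\beta=c^{-r/2}$. Suppose that we have laws $P_t$ supported on $[-\sigma,\infty)$, a non-increasing summable sequence $a_t\in(0,1]$, and positive numbers $M_t\to\infty$ such that

$$
\sum_tb_t\,P_t\big([J_t,\infty)\big)=\infty,\qquad\text{where }J_t:=b_tM_ta_t^{-r/2}. \tag{14}
$$

The events $A_t:=\{\max_i\xi_{t,i}\ge J_t\}$ are independent, and $\mathbb P(A_t)\ge\frac12\min\{1,b_tP_t([J_t,\infty))\}$. Hence infinitely many of them occur, almost surely.

Let $k_j$ be the least positive integer with $a_jc^{k_j}\ge1$. Then $c^{k_j}\le c/a_j$, so $\beta^{k_j}\ge\beta a_j^{r/2}$. Call $j$ *active at time $t$* if $A_j$ occurs and $j<t\le j+k_j$. Define

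$$
q_t:=\max\Big(\{a_t\}\cup\{a_jc^{t-j}:j\text{ is active at time }t\}\Big).
$$

This sequence is predictable. Each candidate for $q_{t+1}$ is at most $c$ times a candidate for $q_t$, so $q_{t+1}\le cq_t$. Moreover, $q_{j+k_j}\ge1$ whenever $A_j$ occurs. Lemma 5 therefore gives a predictable learning rate that satisfies (1) and, almost surely, the Robbins–Monro conditions.

**Divergence.** If $j$ is active at time $t$, then (13) gives

$$
N_t+\sigma\ge w\beta^{k_j}M_ja_j^{-r/2}\ge w\beta M_j .
$$

Fix $M>0$. Only finitely many $j$ have $w\beta M_j<M+\sigma$, and each is active for finitely many steps. Thus, for all large $t$, the inequality $N_t<M$ implies that no index is active, and so $q_t=a_t$. Consequently,

$$
\lambda_t(M-N_t)^+\le\lambda_{\max}(M+\sigma)a_t\qquad\text{for all large }t .
$$

Lemma 4 gives $\liminf\theta_t\ge M$. As $M$ is arbitrary, $\theta_t\to+\infty$.

**Verification of (14) when $\sum b_t^{-1/\kappa}=\infty$.** Put $v_t:=b_t^{-1/\kappa}$ and $S_t:=1+\sum_{k\le t}v_k$, and choose

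$$
\epsilon_t:=\frac{v_t}{b_tS_t}\le\frac12,\qquad P_t:=\mathsf Q_{\epsilon_t},\qquad a_t:=\frac{v_t}{S_t^{1+\kappa}},\qquad M_t:=\frac{\sigma}{\sqrt2}S_t^{\kappa^2/2}.
$$

The sequence $a_t$ is non-increasing, and it is summable by the Abel–Dini theorem. Since $v_t^{-\kappa}=b_t$, we have $a_t^r=b_t^2\epsilon_tS_t^{\kappa^2}$. Hence $J_t=\sigma/\sqrt{2\epsilon_t}$, which is at most the high value of $P_t$. The sum in (14) is therefore $\sum v_t/S_t=\infty$.

**Verification of (14) with a single law when $b_t=O(t^a)$ and $a<\kappa$.** Let $Y$ be a Pareto variable with $\mathbb P(Y\ge y)=y^{-2-\varepsilon}$ for $y\ge1$, where $\varepsilon>0$. Let $\xi$ be a positive multiple of $Y-\mathbb EY$, small enough that $\xi\ge-\sigma$ and $\mathbb E\xi^2\le\sigma^2$.

Take $a_t:=(t+1)^{-1-\varepsilon}$ and $M_t:=(t+1)^\varepsilon$. The $t$-th term of (14) is at least a constant times $b_tJ_t^{-2-\varepsilon}$, and hence at least a constant times $(t+1)^{-\chi}$, where

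$$
\chi:=a(1+\varepsilon)+(2+\varepsilon)\Big(\varepsilon+\frac{(1+\varepsilon)r}2\Big).
$$

As $\varepsilon\to0$, we have $\chi\to a+r<1$. Thus (14) holds for small $\varepsilon$. ∎

### A.9 Proof of Proposition 2

The right-hand side of (6) equals $1-(1-c\beta)^2/(cw^2)\le1$. Hence $\ell\le1$ and $\ell\le(c-1)/2$.

Since $\|\Lambda_tm_t\|^2\le\lambda_{\max}\|m_t\|_t^2$, the increment $\delta_t=g_{t+1}-g_t$ satisfies $\|\delta_t\|_t\le\ell\|m_t\|_t$, and

$$
f(\theta_{t+1})\le f(\theta_t)-\langle g_t,\Lambda_tm_t\rangle+\frac\ell2\|m_t\|_t^2 .
$$

Furthermore,

$$
(c-1)m_{t+1}-cwg_{t+1}=\big((c-1)\beta m_t-wg_t\big)-w\delta_t+(c-1)we_{t+1},
$$

and every term on the right except the last is $\mathcal F_t$-measurable. The identity (4) holds for the semi-inner product $\langle\cdot,\Lambda_t\cdot\rangle$. Using it together with $\Lambda_{t+1}\preceq c\Lambda_t$ gives

$$
\begin{aligned}
2\big(\mathbb E[\mathcal L_{t+1}\mid\mathcal F_t]-\mathcal L_t\big)\le{}&-\|g_t\|_t^2+(c-1)\operatorname{tr}(\Lambda_t\Sigma_{t+1})-\frac{(c-1)(1-c\beta^2)}{cw^2}\|m_t\|_t^2\\
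&+\ell\,\frac{1+\beta}w\|m_t\|_t^2+\frac{2\ell\|g_t\|_t\|m_t\|_t+\ell^2\|m_t\|_t^2}{c-1}.
\end{aligned}
$$

The last fraction is at most $\ell(\|g_t\|_t^2+2\|m_t\|_t^2)/(c-1)$. By (6), the total coefficient of $\|m_t\|_t^2$ is then non-positive. Taking expectations and summing over $t<T$ completes the proof. ∎
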